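\documentclass[onecolumn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Worst-Case Number of Iterations of Minkowski Weighted k-Means and of k-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Minkowski weighted $k$-means ($mwk$-means) algorithm divides $n$ points with $m$ features into $k$ clusters, using a Minkowski exponent $p$ and cluster-specific feature weights. De Amorim and Makarenkov proved that it stops after finitely many iterations. We show that the worst-case number of iterations is $n^{\Theta(km)}$, for every real $p>1$ and all fixed $k\ge2$ and $m\ge4$. The lower bound also holds in expectation under random initialisation. To obtain it, we prove that $mwk$-means can reproduce any tie-free run of classical $k$-means, and that $k$-means in $\R^d$ can need $n^{\Omega(kd)}$ iterations for all fixed $k,d\ge2$. Hence, the $O(n^{kd})$ bound of Inaba, Katoh and Imai is tight up to an absolute constant in the exponent. To our knowledge, the previous lower bound for fixed $k$ and $d$ was linear in $n$. If the dimension may grow, both algorithms can need $2^{\Omega(n)}$ iterations with only two clusters.
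\end{abstract}

\section{Introduction}
Many clustering algorithms alternate between assigning points to clusters and refitting each cluster to its points. The best-known example is $k$-means, which describes a cluster by its mean. The $mwk$-means algorithm \cite{AM12} also gives each cluster its own feature weights, and replaces squared differences by $p$-th powers. A basic question about any such algorithm is how long the alternation can last.

For $mwk$-means, de Amorim and Makarenkov \cite[Theorem 1]{AM26} proved finite convergence. Their argument counts all clusterings, and so gives a bound of order $k^n$. It does not say whether the number of iterations can be exponential, or how it depends on the number of features. Even for $k$-means, the known upper and lower bounds are far apart when the number of clusters is fixed.

This paper determines the worst case of both algorithms up to a constant factor in the exponent. For $k,d\ge2$, let
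\begin{equation}\label{eq:E}
E(k,d)=\begin{cases}
d-1 & \text{if } k=2,\\
\lfloor k/2\rfloor/5 & \text{if } k\ge3,\ d\le6,\\
(k-1)(d-5)/2 & \text{if } k\ge3,\ d\ge7.
\end{cases}
\end{equation}
In all cases $E(k,d)\ge kd/90$ and $E(k,d)\ge k/15$. Our main result (Theorem~\ref{thm:main}) states that, for $k\ge2$ and $m\ge4$, the worst-case number of iterations of $mwk$-means lies between
\[
\left(\frac{cn}{km}\right)^{E(k,m-2)}\qquad\text{and}\qquad C_{k,m}\,n^{(2m-1)k}.
\]
Here $c>0$ is an absolute constant, and $C_{k,m}$ does not depend on $p$.

Our contributions are: (i) a polynomial upper bound for $mwk$-means, uniform over real $p>1$; (ii) a lower bound of $(cn/(kd))^{E(k,d)}$ for $k$-means in $\R^d$; (iii) a simulation of $k$-means by $mwk$-means, which transfers this bound to every $p>1$; (iv) exponential lower bounds with two clusters; and (v) as an elementary complement, a sharp form of the bounds on the objective in \cite[Theorem 2]{AM26}.

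\section{Related work}

\subsection{Minkowski weighted $k$-means}
Let $X=\{x_1,\dots,x_n\}$ be a data set in $\R^m$, with repetitions allowed, and let $S=(S_1,\dots,S_k)$ be a clustering of $X$. Cluster $S_l$ has a centroid $z_l$ and weights $w_{lv}\ge0$ with $\sum_vw_{lv}=1$. Given $p>1$, the distance and the objective of $mwk$-means are
\[
\dist(x_i,l)=\sum_{v=1}^m w_{lv}^p|x_{iv}-z_{lv}|^p,\qquad
W_p=\sum_{l=1}^k\sum_{x_i\in S_l}\dist(x_i,l).
\]
We use the algorithm as given in \cite{AM26}. It starts with all weights equal to $1/m$, and takes as centroids $k$ data points drawn uniformly at random, which we call the \emph{seeds}. An iteration has three steps:
\begin{enumerate}
\item Put each $x_i$ in a cluster $l$ that minimises $\dist(x_i,l)$.
\item Let $z_{lv}$ be the unique minimiser of the dispersion $D_{lv}=\sum_{x_i\in S_l}|x_{iv}-z_{lv}|^p$.
\item Minimise $W_p$ over the weights, by setting
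\begin{equation}\label{eq:w}
w_{lv}=\frac{D_{lv}^{-q}}{\sum_{u=1}^m D_{lu}^{-q}},\qquad q=\frac1{p-1}.
\end{equation}
\end{enumerate}
The algorithm stops when two consecutive iterations end with the same objective. We settle degenerate cases as follows. Ties go to the smallest index, and an empty cluster keeps its parameters. If some dispersions of a non-empty cluster vanish, the corresponding features share the weight equally. Our lower bounds do not use these conventions.

We write $T_p(n,k,m)$ for the largest number of iterations, over all data sets of at most $n$ points and all seeds. We write $\overline T_p(n,k,m)$ for the largest expected number, over the same data sets, when the seeds are random. Classical $k$-means uses the squared Euclidean distance and has no weights. We write $T(n,k,d)$ for its largest number of iterations on at most $n$ points in $\R^d$, over all initial centroids.

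\subsection{The number of iterations of $k$-means}
Inaba, Katoh and Imai \cite{IKI} counted Voronoi partitions, which gives $T(n,k,d)=O(n^{kd})$ for fixed $k$ and $d$. Dasgupta \cite{Das} and Har-Peled and Sadri \cite{HS} gave lower bounds linear in $n$. Arthur and Vassilvitskii \cite{AV} obtained $2^{\Omega(\sqrt n)}$, and Vattani \cite{Vat} obtained $2^{\Omega(n)}$ in the plane. In both constructions the number of clusters grows with $n$. We know of no earlier superlinear bound for fixed $k$ and $d$, and of no earlier superpolynomial bound for fixed $k$.

Other results answer different questions. The smoothed number of iterations is polynomial \cite{AMR}, and the smallest decrease of the objective among the first $t$ iterations is $O(1/t)$ \cite{PJL}. Bai, Fomin and Xu \cite{BFX} give conditional lower bounds for finding a globally optimal clustering, which the $k$-means algorithm need not do.

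We build on several earlier ideas. The upper bound follows the counting strategy of \cite{IKI}. Chains of gadgets that restart one another, and the use of heavily repeated points, come from \cite{AV,Vat}. Extra coordinates are used in \cite{AV} to control a random initialisation. Counters with geometrically decreasing scales are also classical in symmetric threshold networks \cite{GO,HL}. The new ingredients here are a counter with an arbitrarily large base that costs one dimension, or two clusters, per digit, and the simulation of centroids by feature weights.

\section{Theoretical analysis}
We begin with the upper bound. We then define a counter, realise it as a run of $k$-means in two ways, and transfer these runs to $mwk$-means. The last subsection concerns the objective.

\subsection{Convergence Properties}
For irrational $p$, the cluster boundaries need not be algebraic, so the usual counts of polynomial sign patterns do not apply. We use two published results instead. The real field with the exponential function, $\R_{\exp}$, is o-minimal \cite{Wil}. Hence, by \cite[Theorem 1.1]{ADHMS}, every first-order formula $\varphi(a;y)$ over $\R_{\exp}$ with $r$ parameter variables $y$ has a constant $C_\varphi$ such that, for every finite non-empty set $\mathcal A$ of tuples,
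\begin{equation}\label{eq:vc}
\#\bigl\{\{a\in \mathcal A:\varphi(a;y)\}:\ y\in\R^r\bigr\}\le C_\varphi|\mathcal A|^r .
\end{equation}

\begin{proposition}\label{prop:upper}
For all $k$ and $m$ there is a constant $C_{k,m}$ such that $T_p(n,k,m)\le C_{k,m}\,n^{(2m-1)k}$ for all $n\ge k$ and all real $p>1$.
\end{proposition}
\begin{proof}
No step increases $W_p$. At the end of an iteration, $W_p$ equals its minimum over centroids and weights for the current clustering, so it depends only on that clustering. Hence, all iterations before the last produce distinct clusterings.

It remains to count the clusterings that Step 1 can produce. As the weights of a cluster sum to one, the centroids and weights are described by a tuple $y$ of $r=(2m-1)k$ reals. Let $\varphi(x,p,l;y)$ state that $l$ is the smallest index in $\{1,\dots,k\}$ minimising $\dist(x,l)$. The map $(s,p)\mapsto|s|^p$ is definable in $\R_{\exp}$, so $\varphi$ is a formula that depends only on $k$ and $m$. A clustering is determined by the subset that $\varphi$ cuts out of $\mathcal A=\{(x_i,p,l):i\le n,\ l\le k\}$. By \eqref{eq:vc}, there are at most $1+C_\varphi(kn)^r$ iterations.
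\end{proof}

For the lower bound, we need runs in which no decision depends on a tie.

\begin{dfn}
A \emph{strict run} of length $T$ on a data set $Y$ is a sequence $S^0,\dots,S^T$ of clusterings into $k$ non-empty clusters with the following property. For each $\tau<T$, we have $S^{\tau+1}\ne S^\tau$, and each point of $S_l^{\tau+1}$ is strictly closer, in Euclidean distance, to the mean of $S_l^\tau$ than to the mean of any other cluster of $S^\tau$. The run is \emph{balanced} if $|S^0_l|\ge|Y|/(2k)$ for all $l$.
\end{dfn}

Started from the means of $S^0$, $k$-means follows such a run with a strictly decreasing objective. It therefore performs at least $T$ iterations.

\subsection{A Counter with a Large Base}
Fix an integer $B\ge1$, and put
\[
N=3B+2,\qquad M=N+1,\qquad \lambda=\frac1{8M}.
\]
Each level of our counter sends a signal to the next level. The signals $0$, $1$ and $2$ mean ``reset'', ``run'' and ``stay finished''.

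\begin{dfn}
A \emph{counter} has levels $j=1,\dots,L$. Level $j$ has a value $t_j\in\{0,\dots,N_j\}$ and a signal $o_j(t_j)$. A \emph{short} level has $N_j=2$ and $o_j(i)=i$. A \emph{long} level has $N_j=N$ and
\[
\bigl(o_j(0),\dots,o_j(N)\bigr)=(0,\ \underbrace{1,2,0,\ \dots,\ 1,2,0}_{B\text{ copies of }1,2,0},\ 0,0).
\]
By convention, $o_0(t_0)=1$ and $t_{L+1}=N_{L+1}=0$. The successor $t'$ of a state $t=(t_1,\dots,t_L)$ is defined as follows.
\begin{itemize}
\item If $o_{j-1}(t_{j-1})=0$, then $t_j'=0$.
\item If $o_{j-1}(t_{j-1})=2$, then $t_j'=N_j$.
\item If $o_{j-1}(t_{j-1})=1$, then $t_j'=t_j$ when $t_j=N_j$, or when $o_j(t_j)=1$ and $t_{j+1}<N_{j+1}$. Otherwise $t_j'=t_j+1$.
\end{itemize}
The counter is \emph{plain} if all its levels are long. It is \emph{relayed} if $L$ is odd, the odd levels are long, and the even levels are short.
\end{dfn}

\begin{lemma}\label{lem:count}
Start a plain or relayed counter with $H$ long levels at $\mathbf 0=(0,\dots,0)$. Then $t_1$ first equals $N$ after some number $T\ge B^H$ of steps, each of which changes the state, and the state is then $F=(N,0,\dots,0)$. Moreover, every state visited by a plain counter satisfies
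\begin{equation}\label{eq:psi}
o_j(t_j)\,t_{j+1}=t_{j+1}+\psi(t_j)\qquad(1\le j<L),
\end{equation}
where $\psi(i)=(o_j(i)-1)N$ for $1\le i\le3B$, and $\psi(i)=0$ otherwise.
\end{lemma}
\begin{proof}
We use induction on $H$. If $H=1$, then $t_1$ increases at every step and $T=N$. If $H>1$, the levels from the second long level onwards form a counter of the same kind, which we call the tail. We write its state after a semicolon.

Every level sends the signal $0$ in the states $\mathbf0$ and $F$. Hence, an incoming signal $0$ takes the tail from either state to $\mathbf0$, and an incoming signal $1$ or $2$ keeps it at $F$. While it receives the signal $1$, the tail runs as a counter in its own right. We denote its passage from $\mathbf0$ to $F$ by $\Rightarrow$. Below, $a$ ranges over $0,3,\dots,3B-3$.

A plain counter begins with $(0;\mathbf0)\to(1;\mathbf0)$. For each $a$ it then performs
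\[
(a{+}1;\mathbf0)\Rightarrow(a{+}1;F)\to(a{+}2;F)\to(a{+}3;F)\to(a{+}4;\mathbf0),
\]
and it ends with $(3B{+}1;\mathbf0)\to(N;\mathbf0)$. This list gives \eqref{eq:psi} for $j=1$, and induction gives it for $j>1$.

A relayed counter begins with $(0,0;\mathbf0)\to(1,0;\mathbf0)\to(1,1;\mathbf0)$. For each $a$ it then performs
\begin{align*}
(a{+}1,1;\mathbf0)&\Rightarrow(a{+}1,1;F)\to(a{+}1,2;F)\\
&\to(a{+}2,2;F)\to(a{+}3,2;F)\to(a{+}4,0;F).
\end{align*}
The next state is $(a{+}4,1;\mathbf0)$ if $a<3B-3$, and $(N,0;\mathbf0)$ if $a=3B-3$.

In both cases the tail is run $B$ times, so $T\ge B\cdot B^{H-1}$.
\end{proof}

We next express the successor rule through linear inequalities. For $1\le i\le N_j$, let $\alpha_{ji}=o_j(i)-o_j(i-1)$. Then $|\alpha_{ji}|\le2$ and $\sum_{i\le t_j}\alpha_{ji}=o_j(t_j)$.

\begin{lemma}\label{lem:thr}
Let $P_j\ge M$, $0\le Q_j\le\frac1{16}$ and $0<R_j\le\frac1{16M}$, and define
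\[
G_{ji}(t)=t_j+P_j\,o_{j-1}(t_{j-1})+\alpha_{ji}\bigl(Q_j\,o_j(t_j)+R_j\,t_{j+1}\bigr).
\]
There are thresholds $\theta_{ji}$, with $|\theta_{ji}|\le P_j+M$, such that for every state $t$,
\[
G_{ji}(t)-\theta_{ji}\ge R_j/2\ \text{ if } t'_j\ge i,\qquad
G_{ji}(t)-\theta_{ji}\le-R_j/2\ \text{ if } t'_j<i .
\]
\end{lemma}
\begin{proof}
Let $\eta=N_{j+1}-\frac12$ if $o_j(i-1)=1$, and $\eta=-2N-\frac12$ otherwise. Set
\[
\theta_{ji}=i-1+P_j+\alpha_{ji}Q_jo_j(i-1)+R_j\eta,
\]
which satisfies the stated bound. Then $G_{ji}(t)-\theta_{ji}=I_1+I_2$, where
\begin{align*}
I_1&=t_j-i+1+P_j\bigl(o_{j-1}(t_{j-1})-1\bigr),\\
I_2&=\alpha_{ji}Q_j\bigl(o_j(t_j)-o_j(i-1)\bigr)+R_j(\alpha_{ji}t_{j+1}-\eta).
\end{align*}
We have $|I_2|\le\frac14+\frac{4N+1/2}{16M}<\frac12$. If the incoming signal $o_{j-1}(t_{j-1})$ is $0$, then $I_1\le-1$ and $t'_j<i$. If it is $2$, then $I_1\ge2$ and $t'_j\ge i$.

Suppose the signal is $1$, so that $t'_j\in\{t_j,t_j+1\}$. For $i\le t_j$ we have $I_1\ge1$, and for $i\ge t_j+2$ we have $I_1\le-1$, as required. For $i=t_j+1$ we have $t_j<N_j$, $I_1=0$ and $I_2=R_j(\alpha_{ji}t_{j+1}-\eta)$. If $o_j(t_j)\ne1$, then $t'_j=i$ and $I_2\ge R_j/2$. If $o_j(t_j)=1$, then $\alpha_{ji}=1$ and $I_2=R_j(t_{j+1}-N_{j+1}+\frac12)$. This equals $R_j/2$ when $t_{j+1}=N_{j+1}$, which is exactly when $t'_j=i$, and is at most $-R_j/2$ otherwise.
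\end{proof}

Level $j$ acts strongly on level $j+1$, but needs only a weak reaction from it. This is what allows the functions $G_{ji}$ to arise from inner products at decreasing scales.

\subsection{Long Runs of $k$-means}
Our first construction spends one coordinate on each level. Points move between clusters in pairs and in opposite directions, so cluster sizes never change.

\begin{proposition}\label{prop:high}
Let $k=2$ and $d\ge2$, or let $k\ge3$ and $d\ge7$. There is a strict run in $\R^d$ of length at least $B^{E(k,d)}$ in which every cluster always has $n_0=2Nd+1$ points.
\end{proposition}
\begin{proof}
We treat $k\ge3$ first. Write $\R^d=V\oplus V^\perp$, where $\dim V=d-4$ and $V^\perp$ has an orthonormal basis $f_0,f_1,f_2,f_3$.

\emph{Levels.} For $e=1,\dots,k-1$, call the pair of clusters $\{e,e+1\}$ \emph{link} $e$. We take a plain counter and give its levels to the links in order, $d-6$ to each odd link and one to each even link. Thus $L\ge(k-1)(d-5)/2$. Let $e(j)$ be the link of level $j$. The set $J_l=\{j:e(j)\in\{l-1,l\}\}$ is an interval of at most $d-5$ levels. Let $\omega_1,\omega_2,\dots$ run cyclically through an orthonormal basis of $V$. For each $l$, the vectors $\omega_j$ with $j\in J_l\cup(J_l+1)$ are then orthonormal.

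For $j<L$, let $\kappa_j=2$ if $e(j+1)=e(j)$ and $\kappa_j=1$ otherwise, and put $K_j=2M/\kappa_j$. Put $K_L=0$. Define
\[
a_{ji}=\lambda^j\omega_j+\lambda^{j+1}K_j\alpha_{ji}\,\omega_{j+1},\qquad
u_l(t)=\sum_{j\in J_l}\sum_{i\le t_j}a_{ji}.
\]
Let $e=e(j)$. In $u_e+u_{e+1}$, the levels $j-1$, $j$ and $j+1$ are counted $\kappa_{j-1}$, $2$ and $\kappa_j$ times, respectively. Hence, for $1<j<L$,
\begin{align*}
\ip{\omega_j}{u_e+u_{e+1}}&=2\lambda^j\bigl(t_j+Mo_{j-1}(t_{j-1})\bigr),\\
\ip{\omega_{j+1}}{u_e+u_{e+1}}&=\lambda^{j+1}\bigl(2K_jo_j(t_j)+\kappa_jt_{j+1}\bigr).
\end{align*}
It follows that $\ip{a_{ji}}{u_e+u_{e+1}}=2\lambda^{2j}G_{ji}(t)$, with
\[
P_j=M,\qquad Q_j=\lambda^2K_j^2\le\tfrac1{16},\qquad R_j=\lambda^2M=\tfrac1{64M}.
\]
This identity also holds for $j=L$, and it holds up to an additive constant for $j=1$. By Lemma~\ref{lem:thr}, there are constants $\vartheta_{ji}$ such that
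\begin{equation}\label{eq:sign}
\ip{a_{ji}}{u_e+u_{e+1}}-\vartheta_{ji}\quad\text{is positive if $t'_j\ge i$, and negative otherwise.}
\end{equation}

\emph{Corrections.} The boundary between two clusters also depends on $\|u_l\|^2$, and we must cancel this dependence. We have
\[
\|u_l\|^2=\sum_{j\in J_l}\lambda^{2j}\bigl(t_j^2+\lambda^2K_j^2o_j(t_j)^2\bigr)
+2\sum_{j:\ j,j+1\in J_l}\lambda^{2j+2}K_j\,o_j(t_j)\,t_{j+1}.
\]
By \eqref{eq:psi}, on visited states this is a sum of functions of single values $t_j$, $j\in J_l$, each vanishing at $0$. Taking increments of these functions gives constants $h_{lji}$ such that, on visited states,
\[
\|u_l(t)\|^2=\sum_{j\in J_l}\sum_{i\le t_j}h_{lji}.
\]
Let $[e]\in\{1,2,3\}$ be congruent to $e$ modulo $3$, and put
\[
\beta=2/n_0,\qquad c_l=lf_0,\qquad b_e=(e+\tfrac12)f_0+f_{[e]}.
\]
We choose $g_{ji}\in V^\perp$ such that $\ip{f_0}{g_{ji}}=(-1)^{e(j)}\beta\vartheta_{ji}$ and, for each link $e$ with $|e-e(j)|\le1$,
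\[
\sum_{l\in\{e,e+1\}:\ j\in J_l}\Bigl((-1)^l\beta h_{lji}-2\ip{b_e-c_l}{g_{ji}}\Bigr)=0 .
\]
This is possible because $b_e-c_l=f_{[e]}\pm\frac12f_0$. The equation for $e$ thus prescribes the coordinate $\ip{f_{[e]}}{g_{ji}}$, and the links involved have different values of $[e]$. For all other links the sum is empty. Put $\gamma_l(t)=\sum_{j\in J_l}\sum_{i\le t_j}g_{ji}$. Summing over $j$ and $i\le t_j$ gives, for every link $e$ and every visited state,
\begin{equation}\label{eq:cancel}
\sum_{l\in\{e,e+1\}}\Bigl((-1)^l\beta\|u_l\|^2-2\ip{b_e-c_l}{\gamma_l}\Bigr)=0 .
\end{equation}

\emph{Data.} Let $\varepsilon>0$ be small; nothing chosen so far depends on it. For each $(j,i)$, take the two points
\[
x_{ji}^\pm=b_{e(j)}\pm(\varepsilon a_{ji}+\varepsilon^2g_{ji}).
\]
We associate a clustering $S(t)$ with each state. If $i\le t_j$, then $x_{ji}^+$ belongs to the even cluster of link $e(j)$, and $x_{ji}^-$ to the odd one. If $i>t_j$, the two are exchanged. Cluster $l$ always holds $\nu_l=N|J_l|\le Nd$ of these points. We add to it $n_0-\nu_l$ copies of one further point, its \emph{anchor}, placed so that the mean of $S_l(\mathbf0)$ is $c_l$. The mean of $S_l(t)$ is then
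\[
z_l=c_l+(-1)^l\beta(\varepsilon u_l+\varepsilon^2\gamma_l).
\]

\emph{Assignments.} Let $t$ be a visited state. As $\varepsilon\to0$, we have $z_l\to c_l$, and the anchor of cluster $l$ tends to a point whose $f_0$-coordinate differs from $l$ by at most $\nu_l/(2(n_0-\nu_l))<\frac12$. Hence, for small $\varepsilon$, each anchor is strictly closest to its own mean. Likewise, with $e=e(j)$, the points $x_{ji}^\pm$ are strictly closer to $z_e$ and $z_{e+1}$ than to any other mean. For $l\in\{e,e+1\}$, the orthogonality of $V$ and $V^\perp$ gives
\[
\|x_{ji}^\pm-z_l\|^2=\varepsilon^2\bigl\|{\pm a_{ji}}-(-1)^l\beta u_l\bigr\|^2
+\bigl\|b_e-c_l+\varepsilon^2\bigl(\pm g_{ji}-(-1)^l\beta\gamma_l\bigr)\bigr\|^2 .
\]
Multiply by $(-1)^l$ and sum over $l\in\{e,e+1\}$. The terms $\|b_e-c_l\|^2$ and $\varepsilon^2\|a_{ji}\|^2$ cancel. The terms in $\|u_l\|^2$ and $\ip{b_e-c_l}{\gamma_l}$ cancel by \eqref{eq:cancel}. Since $\sum_l(-1)^l(b_e-c_l)=(-1)^ef_0$, what remains is
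\[
\sum_{l\in\{e,e+1\}}(-1)^l\|x_{ji}^\pm-z_l\|^2
=\mp2\beta\varepsilon^2\bigl(\ip{a_{ji}}{u_e+u_{e+1}}-\vartheta_{ji}\bigr)+O(\varepsilon^4).
\]
By \eqref{eq:sign}, for small $\varepsilon$ both points are assigned strictly as in $S(t')$. There are finitely many states, so one $\varepsilon$ serves for all. Distinct states give distinct clusterings, and Lemma~\ref{lem:count} yields a strict run of length at least $B^L$.

For $k=2$, take $\dim V=d-1$, $V^\perp=\R f_0$ and $b_1=\frac32f_0$, and give $L=d-1$ levels to the single link. The vector $\omega_{L+1}$ is not needed, since $K_L=0$. Put $g_{ji}=-\beta\vartheta_{ji}f_0$. Now $u_1=u_2$, $\gamma_1=\gamma_2$ and $b_1-c_1=-(b_1-c_2)$, so \eqref{eq:cancel} holds automatically. The rest of the proof is unchanged.
\end{proof}

The second construction covers low dimensions. It spends one cluster on each level. A short level passes on the signal of the preceding long level while hiding its value.

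\begin{proposition}\label{prop:plane}
There is an absolute constant $C_0$ such that, for every $k\ge2$, some set of at most $2C_0kN^5$ points in $\R^2$ has a balanced strict run of length at least $B^{\lfloor k/2\rfloor}$.
\end{proposition}
\begin{proof}
Let $A=C_0N^5$, where $C_0$ is a large integer. All implied constants below are absolute and independent of $C_0$. Assume first that $k$ is even, and take a relayed counter with $L=k-1$ levels. We abbreviate $o_j(t_j)$ to $o_j$.

\emph{Data.} Put $c_1=(0,0)$ and
\begin{align*}
c_{j+1}&=c_j+\lambda^j(2,0), & b_{ji}&=c_j+\lambda^j(1,-\alpha_{ji}/4) && (j\text{ odd}),\\
c_{j+1}&=c_j+\lambda^j(1,1), & b_{ji}&=c_j+\lambda^j(0,1) && (j\text{ even}).
\end{align*}
Each $b_{ji}$ is equidistant from $c_j$ and $c_{j+1}$. The data consist of $A$ copies of each $c_l$, and the points
\[
x_{ji}=b_{ji}+\xi_{ji}(c_{j+1}-c_j)\qquad(1\le j\le L,\ 1\le i\le N_j),
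\]
with shifts $\xi_{ji}$ chosen below. In $S(t)$, the copies of $c_l$ belong to cluster $l$. The point $x_{ji}$ belongs to cluster $j+1$ if $i\le t_j$, and to cluster $j$ otherwise.

Let $u_l(t)$ be the sum of $b_{ji}-c_l$ over the points $x_{ji}$ in cluster $l$. Then $\|u_l\|=O(N\lambda^{l-1})=O(N^2\lambda^l)$, and
\[
u_l(t)-u_l(\mathbf0)=\begin{cases}
-\lambda^{l-1}(t_{l-1},0)-\lambda^l(t_l,-o_l/4) & (l\text{ odd}),\\
-\lambda^{l-1}(t_{l-1},o_{l-1}/4)-\lambda^l(0,t_l) & (l\text{ even}),
\end{cases}
\]
where the first term is omitted for $l=1$. Define
\[
\Phi_{ji}(t)=\ip{b_{ji}-c_{j+1}}{u_{j+1}(t)}-\ip{b_{ji}-c_j}{u_j(t)}.
\]
Short levels have $o_j=t_j$ and $\alpha_{ji}=1$. Substitution therefore gives
\[
\Phi_{ji}(t)-\Phi_{ji}(\mathbf0)=2\lambda^{2j}\bigl(G_{ji}(t)-G_{ji}(\mathbf0)\bigr),
\]
where $(P_j,Q_j,R_j)$ equals $(4M,\frac1{16},\frac1{64M})$ for odd $j$, and $(M,0,\frac1{16M})$ for even $j$. Take $\theta_{ji}$ from Lemma~\ref{lem:thr}. We may then define $\xi_{ji}$, independently of $t$, by
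\begin{equation}\label{eq:shift}
A\,\xi_{ji}\|c_{j+1}-c_j\|^2+\Phi_{ji}(t)=2\lambda^{2j}\bigl(G_{ji}(t)-\theta_{ji}\bigr).
\end{equation}
Setting $t=\mathbf0$ shows that $\xi_{ji}=O(N^2/A)$.

\emph{Assignments.} Cluster $l$ contains at most $N+2$ of the points $x_{ji}$, and their displacements $x_{ji}-b_{ji}$ sum to $O(N^4\lambda^l/A)$. Its mean is therefore $z_l=c_l+\delta_l$, where
\[
\delta_l=u_l/A+O(N^4\lambda^l/A^2),\qquad\|\delta_l\|=O(N^2\lambda^l/A).
\]
Expanding the squares and using \eqref{eq:shift}, we obtain
\begin{align*}
\|x_{ji}-z_j\|^2-\|x_{ji}-z_{j+1}\|^2
&=2\xi_{ji}\|c_{j+1}-c_j\|^2+2\ip{x_{ji}-c_{j+1}}{\delta_{j+1}}\\
&\qquad-2\ip{x_{ji}-c_j}{\delta_j}+\|\delta_j\|^2-\|\delta_{j+1}\|^2\\
&=\frac{4\lambda^{2j}}{A}\Bigl(G_{ji}(t)-\theta_{ji}+O(N^4/A)\Bigr).
\end{align*}
The margin in Lemma~\ref{lem:thr} is at least $1/(128M)$, and $N^4/A=1/(C_0N)$. For large $C_0$, the point $x_{ji}$ thus strictly prefers $z_{j+1}$ to $z_j$ if $t'_j\ge i$, and $z_j$ to $z_{j+1}$ otherwise.

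It remains to exclude the other means. Let $r=\|b_{ji}-c_j\|\le\frac{\sqrt5}2\lambda^j$. If $l<j$, comparing first coordinates gives $\|b_{ji}-c_l\|\ge\lambda^l\ge r+\lambda^l/2$. If $l>j+1$, then $c_l-c_{j+1}=(y_1,y_2)$ with $y_1\ge\lambda^{j+1}$ and $0\le y_2\le y_1$. Its inner product with $c_{j+1}-b_{ji}$ is therefore at least $\lambda^{2j+1}/2$. Projecting onto the direction of $c_{j+1}-b_{ji}$ gives $\|b_{ji}-c_l\|\ge r+\lambda^{j+1}/3$.

In both cases the gap is at least $\lambda^{\min(j,l)+1}/3$. Replacing $b_{ji}$ by $x_{ji}$, and $c_j,c_l$ by $z_j,z_l$, changes the two distances by $O(N^2\lambda^{\min(j,l)}/A)$. For large $C_0$ this does not close the gap. Similarly, $\|c_l-c_{l'}\|\ge\lambda^{\min(l,l')}$ for $l\ne l'$, so the copies of $c_l$ are strictly closest to $z_l$.

Thus $S(t)$ is followed strictly by $S(t')$, and Lemma~\ref{lem:count} gives a run of length at least $B^{k/2}$. For odd $k$, use the construction for $k-1$ and add, as a further cluster, $A$ copies of a sufficiently distant point. Every cluster has between $A$ and $2A$ points, so the run is balanced.
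\end{proof}

Together, the two constructions cover all $k,d\ge2$.

\begin{theorem}\label{thm:kmeans}
There is an absolute constant $c_0>0$ such that, for all $k,d\ge2$ and $n\ge k$,
\[
T(n,k,d)\ge\left(\frac{c_0n}{kd}\right)^{E(k,d)}.
\]
Whenever the right-hand side exceeds $1$, some set of at most $n$ points in $\R^d$ has a balanced strict run of at least this length. In particular, $T(n,k,d)=n^{\Theta(kd)}$ for fixed $k,d\ge2$ as $n\to\infty$.
\end{theorem}
\begin{proof}
We may assume $n>kd/c_0$, since the bound is trivial otherwise. Note that $N\le5B$. If $k=2$ or $d\ge7$, Proposition~\ref{prop:high} uses at most $11Bkd$ points, and we take $B=\lfloor n/(11kd)\rfloor$. Otherwise, we embed the data of Proposition~\ref{prop:plane} in $\R^d$ and take $B=\lfloor\frac15(n/(2C_0k))^{1/5}\rfloor$. For small $c_0$ we have $B\ge1$, so rounding down loses at most a factor of $2$, and the bound follows. The last statement uses $E(k,d)\ge kd/90$ and the upper bound of \cite{IKI}.
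\end{proof}

For $k=2$, each clustering is cut out by a hyperplane, and there are $O(n^d)$ such clusterings. The exponent $d-1$ is therefore within one of the truth.

\subsection{Simulation by Feature Weights}
We cannot simply run $mwk$-means on the data above, since both its distance and its centroids differ from those of $k$-means. Instead, we hold the centroids at zero by symmetry and let the weights play the role of the means. One extra feature sets up the first clustering. Its dispersion is so large that it is ignored afterwards, by the suppression effect studied in \cite{AM26}.

\begin{lemma}\label{lem:sim}
Let $S^0,\dots,S^T$ be a strict run on $y_1,\dots,y_n\in\R^d$, and let $p>1$. There are $2n$ points $x_i^\pm\in\R^{d+2}$ with the following property. Let $\tilde S^\tau$ be obtained from $S^\tau$ by replacing each $y_i$ by $x_i^+$ and $x_i^-$. If the seeds include one point from each cluster of $\tilde S^0$, then $mwk$-means produces $\tilde S^0,\dots,\tilde S^T$, up to a relabelling, in its first $T+1$ iterations.
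\end{lemma}
\begin{proof}
Put $\mu=d+1$ and $m=d+2$. Identify $\R^d$ isometrically with $\{y\in\R^\mu:\sum_vy_v=0\}$. Let $\ell(i)$ be the index of the cluster of $y_i$ in $S^0$. For small $\varepsilon>0$ and large $\Lambda$, define
\[
x_{iv}^\pm=\pm(1+\varepsilon y_{iv})^{1/p}\quad(v\le\mu),\qquad x_{im}^\pm=\Lambda\,(10\,\ell(i)\pm1).
\]
The first assignment uses equal weights. In feature $m$, each point is within $2\Lambda$ of the seed from its own cluster, and at least $8\Lambda$ from the other seeds. The remaining features do not depend on $\Lambda$. Hence, for large $\Lambda$, the first clustering is $\tilde S^0$.

Suppose the current clustering is $\tilde S^\tau$, with $\tau<T$, and let $\bar y_l$ be the mean of $S_l^\tau$. For $v\le\mu$, symmetry and the uniqueness of the minimiser give
\[
z_{lv}=0,\qquad D_{lv}=2|S_l^\tau|\,(1+\varepsilon\bar y_{lv}).
\]
Each cluster contains two points that differ by $2\Lambda$ in feature $m$, so $D_{lm}\ge2\Lambda^p$. By \eqref{eq:w}, $w_{lm}\le(D_{l1}/D_{lm})^q=O(\Lambda^{-pq})$. Also, $|x_{im}^\pm-z_{lm}|\le10k\Lambda$ for every $i$, because $z_{lm}$ lies within the range of the data. Since $pq=q+1>1$, the contribution of feature $m$ to every distance tends to zero as $\Lambda\to\infty$. Therefore,
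\[
\lim_{\Lambda\to\infty}\dist(x_i^\pm,l)
=\frac{\sum_{v\le\mu}(1+\varepsilon\bar y_{lv})^{-q-1}(1+\varepsilon y_{iv})}
{\bigl(\sum_{v\le\mu}(1+\varepsilon\bar y_{lv})^{-q}\bigr)^p}.
\]
The coordinates of $y_i$ and of $\bar y_l$ sum to zero, so the terms linear in $\varepsilon$ vanish. Up to $O(\varepsilon^3)$, the numerator and the denominator are
\[
\mu+\varepsilon^2(q+1)\Bigl(\frac{q+2}2\|\bar y_l\|^2-\ip{\bar y_l}{y_i}\Bigr)
\quad\text{and}\quad
\mu^p\Bigl(1+\varepsilon^2\frac{(q+1)^2}{2\mu}\|\bar y_l\|^2\Bigr).
\]
Dividing, we obtain
\[
\lim_{\Lambda\to\infty}\dist(x_i^\pm,l)
=\mu^{1-p}+\frac{(q+1)\varepsilon^2}{2\mu^p}\Bigl(\|y_i-\bar y_l\|^2-\|y_i\|^2\Bigr)+O(\varepsilon^3).
\]
The run involves finitely many strict inequalities between the quantities $\|y_i-\bar y_l\|^2$. Choose first $\varepsilon$ small and then $\Lambda$ large, so that all of them hold for $\dist(x_i^\pm,l)$ too. The next clustering is then $\tilde S^{\tau+1}$. Some point moves to a strictly nearer cluster, so the objective strictly decreases and the algorithm does not stop.
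\end{proof}

The main result now follows.

\begin{theorem}\label{thm:main}
There are an absolute constant $c>0$ and constants $C_{k,m}$ such that, for all real $p>1$ and all $k\ge2$, $m\ge4$ and $n\ge k$,
\[
\left(\frac{cn}{km}\right)^{E(k,m-2)}\le\ \overline T_p(n,k,m)\ \le\ T_p(n,k,m)\ \le\ C_{k,m}\,n^{(2m-1)k}.
\]
In particular, for fixed $k$ and $m$, both $\overline T_p$ and $T_p$ are $n^{\Theta(km)}$ as $n\to\infty$, with absolute constants in the exponent.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, let $E=E(k,m-2)$ and $c=6^{-15}c_0/3$. We may assume $cn>km$. Theorem~\ref{thm:kmeans} gives a balanced strict run of length $T\ge(c_0n/(3km))^E$ on at most $\lfloor n/2\rfloor$ points in $\R^{m-2}$. We apply Lemma~\ref{lem:sim} to this run. Since it is balanced, random seeds meet every cluster of $\tilde S^0$ with probability at least $k!/(2k)^k\ge6^{-k}$. As $k\le15E$, the expected number of iterations is at least $6^{-15E}\,T\ge(cn/(km))^E$. Finally, $E\ge k(m-2)/90\ge km/180$.
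\end{proof}

When the number of features may grow, even the crude count of all clusterings is of the right order in the exponent for $k=2$.

\begin{cor}
For every $p>1$ and $m\ge4$, there is a set of at most $64m$ points in $\R^m$ on which $mwk$-means with two clusters performs at least $2^{m-3}$ iterations, with probability at least $1/2$. Consequently,
\[
\max_mT_p(n,2,m)=2^{\Theta(n)},\qquad\text{and likewise}\qquad\max_dT(n,2,d)=2^{\Theta(n)}.
\]
\end{cor}
\begin{proof}
Proposition~\ref{prop:high} with $k=B=2$ gives a strict run of length at least $2^{d-1}$ on $32d+2$ points in $\R^d$. Apply Lemma~\ref{lem:sim} with $d=m-2$. The two clusters of $\tilde S^0$ have equal size, so the seeds fall in different clusters with probability at least $1/2$. The upper bounds hold because there are only $2^n$ clusterings.
\end{proof}

Repeated points play no essential role in these results. Each run is certified by finitely many strict inequalities between continuous functions of the data, so a small perturbation makes the points distinct and preserves the run.

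\subsection{Bounds for the objective}
Suppose that all dispersions are positive and that the weights are given by \eqref{eq:w}. Let $s_l=\min_vD_{lv}$, and let $\Gamma_l$ be the geometric mean of $D_{l1},\dots,D_{lm}$. Theorem 2 of \cite{AM26} states that $\sum_ls_l\le m^{p-1}W_p\le\sum_l\Gamma_l$. Classical inequalities give the best bounds in terms of the same quantities.

\begin{proposition}
Let $m\ge2$, $p>1$ and $\rho_l=(s_l/\Gamma_l)^{mq}$. Then
\[
\sum_{l=1}^k\frac{s_l}{(m-1+\rho_l)^{p-1}}\ \le\ W_p\ \le\
\sum_{l=1}^k\frac{s_l}{\bigl(1+(m-1)\rho_l^{1/(m-1)}\bigr)^{p-1}}.
\]
Each bound is attained for every $p$ and all prescribed values $0<s_l\le\Gamma_l$.
\end{proposition}
\begin{proof}
Fix $l$, and order the features so that $D_{l1}=s_l$. By \cite[Lemma 1]{AM26}, cluster $l$ contributes
\[
\Bigl(\sum_{v=1}^mD_{lv}^{-q}\Bigr)^{1-p}=s_l\Bigl(1+\sum_{v=2}^mr_v\Bigr)^{1-p},\qquad r_v=(s_l/D_{lv})^q\in(0,1].
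\]
The product of $r_2,\dots,r_m$ is $\rho_l$. By the inequality of arithmetic and geometric means, their sum is at least $(m-1)\rho_l^{1/(m-1)}$, with equality when they are equal. Repeated use of $a+b\le1+ab$ on $[0,1]$ shows that their sum is at most $m-2+\rho_l$, with equality when all but one equal $1$. Any positive dispersions can be realised by two-point clusters.
\end{proof}

Since $m-1+\rho_l\le m$ and $1+(m-1)\rho_l^{1/(m-1)}\ge m\rho_l^{1/m}$, these bounds imply those of \cite{AM26}. Both are strictly stronger unless the dispersions are equal within every cluster.

\section{Conclusion}
We have strengthened the finite convergence of $mwk$-means to a worst-case estimate of $n^{\Theta(km)}$ iterations, valid for every Minkowski exponent and all fixed $k\ge2$ and $m\ge4$. The proof also shows that $k$-means has worst case $n^{\Theta(kd)}$ for all fixed $k,d\ge2$, and that two clusters suffice for exponential behaviour in both algorithms. Our data sets use widely separated scales, so these results do not describe typical running times.

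Some questions remain open. We have not determined the constant in the exponent: for large $k$ and $m$, our bounds place the exponent between about $km/2$ and $2km$. The constant $C_{k,m}$ is not explicit. Finally, our lower bounds do not cover $mwk$-means with at most three features, or $k$-means on the line.

\end{document}
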